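# Deterministic pure context-free grammars: undecidability of equivalence and limits of inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pure context-free grammar is deterministic if each symbol has at most one production, and $k$-uniform if all right hand sides have length $k$. We prove that, for every $k\ge2$, language equivalence is undecidable for deterministic $k$-uniform pure grammars, and hence for DOS systems. It remains undecidable for two suitable fixed production sets that differ in one production, with a common axiom as the only input.

Over a suitable fixed alphabet we also obtain two negative results on inference. No conservative algorithm that conjectures deterministic $k$-uniform grammars infers their languages from positive data. Moreover, no learner has characteristic samples of computably bounded word length for these languages, even if negative data are allowed.

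*Keywords:* grammatical inference, pure grammars, DOS systems, equivalence problem, conservative inference, characteristic samples.

## 1 Introduction

A pure grammar has no nonterminals, so every intermediate word of a derivation belongs to its language [16]. If the grammar is context-free and deterministic, the only freedom in a derivation is the choice of the positions to be rewritten. One might expect such a grammar to be recognizable from a modest number of short words.

Koshiba, Mäkinen and Takada [15] studied the inference of these grammars from positive data, following the work of Tanida and Yokomori [23] on monogenic grammars. They showed that the class $\mathcal D(k)$ of deterministic $k$-uniform pure languages is inferable, and asked whether it is inferable in polynomial time. Once $k$ and the alphabet are fixed, there are only constantly many production sets. They therefore proposed to try each set and to search for the best axiom. This leaves a second task, namely to compare the resulting candidates.

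The comparison problem is older than the inference problem. Ehrenfeucht and Rozenberg [8] studied deterministic pure context-free grammars under the name *DOS systems*, and proved that emptiness of the intersection of two DOS languages is undecidable [9]. Later work treated ambiguity [6], the mappings defined by the productions [7], and regularity over two letters [4]. Without determinism, equivalence is undecidable by the results of Blattner [3], Rozenberg [21] and Salomaa [22] on sentential forms. For deterministic parallel rewriting, that is, for D0L systems, it is decidable [5,17]. To our knowledge, language equivalence of DOS systems has remained unsettled.

We show that it is undecidable, already for $k$-uniform grammars with any given $k\ge2$ and for two fixed production sets. We then consider two customary requirements on polynomial time inference.

The first is that the learner be conservative, as in Angluin's work [1,2]. We show that, over a suitable alphabet, $\mathcal D(k)$ has no conservative inference algorithm with conjectures in the class, whatever its running time. Angluin [2] obtained an inferable family without a conservative learner by a special construction; here the family is a standard grammar class of finite thickness.

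The second is that polynomially bounded data suffice, as in de la Higuera's model [13]. We show that, over a suitable alphabet, no computable bound suffices.

Thus the question of [15] has a negative answer under either requirement. We make no claim against polynomial update time alone, which is known to be a very weak requirement [18].

As in the classical proofs for context-free grammars, undecidability comes from invalid computations of a Turing machine [12]. The new work lies in simulating choice by deterministic productions, and in making all unintended and unfinished derivations contribute the same words to both languages.

## 2 Preliminaries

We use the standard notions of formal language theory [14]. The empty word is $\lambda$, and $lg(w)$ is the length of $w$.

A *pure grammar* is a triple $G=(\Sigma,P,s)$, where $s\in\Sigma^+$ is the *axiom* and $P$ is a finite set of productions $x\to w$ with $x\in\Sigma$ and $w\in\Sigma^+$. A derivation step rewrites one occurrence of one symbol. We put
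$$L(G)=L(P,s)=\{w\mid s\Rightarrow_P^*w\}.$$
The grammar, or its production set, is *deterministic* if no symbol has two productions. It is *$k$-uniform* if all right hand sides have length $k$. We write $\mathcal D_\Sigma(k)$ for the class of languages of deterministic $k$-uniform pure grammars over $\Sigma$.

We view a derivation as a forest and freely reorder independent steps. The *yield* of an occurrence of a symbol is the factor of the final word that descends from it.

Inference means identification in the limit from positive data [11]. An inference algorithm is *conservative* if it changes its conjecture only when that conjecture fails to generate some word received so far.

We need two known results.

**Theorem 1** ([20], see also [10]) *Every context-free language not containing $\lambda$ has a context-free grammar in which each right hand side begins and ends with a terminal.*

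Write a computation of a Turing machine as its sequence of configurations, each followed by a separator, with every second configuration reversed.

**Theorem 2** ([12], see also [14, Section 8.6]) *For every Turing machine, the words that are not accepting computations form a context-free language.*

We also use the existence of disjoint recursively enumerable sets $S_1,S_2$ of positive integers that are *recursively inseparable*: no recursive set contains $S_1$ and is disjoint from $S_2$ [19].

## 3 Simulating choice by deterministic productions

Call a production set $\Pi$ *graded* if its symbols are of the following three kinds.

(i) There are *variables* $A_1,\dots,A_m$. Each $A_i$ has two productions $A_i\to\alpha_i$ and $A_i\to\beta_i$, possibly equal. Neither $\alpha_i$ nor $\beta_i$ begins or ends with one of $A_1,\dots,A_i$.

(ii) There is one symbol $K$, with productions $K\to Ky_jK$ for $1\le j\le r$.

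(iii) All other symbols are *plain*. A plain symbol has at most one production, whose right hand side neither begins nor ends with a variable.

A nonempty word is *framed* if it neither begins nor ends with a variable. Framed words derive only framed words.

We encode symbols by words, so that a choice of production becomes a choice of position. Take new symbols $p_1,\dots,p_{m+1}$, $q_1,\dots,q_{m+1}$ and $K_1,\dots,K_{r+1}$. Put
$$\Lambda=p_1\cdots p_{m+1},\qquad R=q_{m+1}\cdots q_1,\qquad J=R\Lambda,\qquad K[i,j]=K_i\cdots K_j,$$
where $K[i,j]=\lambda$ if $i>j$. Define a morphism $\varphi$ by
$$\varphi(A_i)=p_1\cdots p_i\,q_i\cdots q_1,\qquad \varphi(K)=\Lambda K[1,r+1]R,\qquad \varphi(t)=\Lambda tR\quad(t\text{ plain}).$$
It is injective, since the code words are distinct and each begins with its only $p_1$. For a framed word $w$, define $\psi(w)$ by $\varphi(w)=\Lambda\psi(w)R$.

Let $Q$ consist of the following productions.

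1. $t\to\psi(w)$, for each production $t\to w$ of a plain symbol.
2. $K_j\to\rho_j$ for $1\le j\le r$, where $\rho_j=K[j,r+1]\,R\varphi(y_j)\Lambda\,K[1,j]$.
3. $p_i\to\alpha_i'$ and $q_i\to\beta_i'$ for $1\le i\le m$, where
$$\varphi(\alpha_i)=p_1\cdots p_{i-1}\,\alpha_i'\,q_i\cdots q_1,\qquad \varphi(\beta_i)=p_1\cdots p_i\,\beta_i'\,q_{i-1}\cdots q_1 .$$

By (i), both $\varphi(\alpha_i)$ and $\varphi(\beta_i)$ begin with $p_1\cdots p_{i+1}$ and end with $q_{i+1}\cdots q_1$. Hence $\alpha_i'$ is well defined, begins with $p_i$ and ends with $q_{i+1}$. Likewise $\beta_i'$ begins with $p_{i+1}$ and ends with $q_i$. The set $Q$ is deterministic.

**Lemma 3** *For framed words $u,v$, we have $u\Rightarrow_\Pi^*v$ if and only if $\psi(u)\Rightarrow_Q^*\psi(v)$. If the latter derivation avoids the production of $K_j$, the former can be chosen to avoid the $j$th production of $K$.*

**Proof.** Let $w$ be framed. In $\psi(w)$, rewriting a plain symbol performs its production in $w$. Rewriting $K_j$ performs $K\to Ky_jK$. Rewriting $p_i$ or $q_i$ in the middle of $\varphi(A_i)$ performs $A_i\to\alpha_i$ or $A_i\to\beta_i$, respectively. Call these steps *proper*. They simulate all steps of $\Pi$.

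Any other step from $\psi(w)$ rewrites a $p_i$ followed by $p_{i+1}$, or a $q_i$ preceded by $q_{i+1}$. In both cases it creates the factor $q_{i+1}p_{i+1}$. Such a factor never disappears, because a production of $q_l$ ends with $q_l$ and a production of $p_l$ begins with $p_l$. But $\psi(v)$ has no factor $q_lp_l$ with $l\ge2$. Thus every step of a derivation from $\psi(u)$ to $\psi(v)$ is proper, and both assertions follow. ∎

## 4 A graded grammar for a recursively enumerable set

Fix a recursively enumerable set $S$ of positive integers and a Turing machine accepting $\{1^n\mid n\in S\}$. Let $\Delta$ be the alphabet in which its computations are written. With new symbols $c,F$, put $T=\Delta\cup\{c,F\}$ and
$$\mathrm{VAL}=\{c^nFu\mid n\ge1,\ u\text{ is an accepting computation on }1^n\}.$$
The language $T^*\setminus\mathrm{VAL}$ is context-free, being the union of three context-free languages:

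- the complement of $c^+F\Delta^*$;
- the words $c^nFu$ in which $u$ is not an accepting computation (Theorem 2);
- the words $c^nFu$ in which $u$ does not begin with the initial configuration for $1^n$ and a separator.

We define a graded set $\Pi$. Its plain symbols are those of $T$ and the new symbols $a,b,\#,B,D,E,E',X,Y$. Let $\chi$ be the morphism with $\chi(t)=t\#X$ for $t\in T$. Consider the context-free languages
$$\begin{aligned}
L_Z&=\chi(T^*)\,bY^*, & L_W&=X\chi(T^*\setminus\mathrm{VAL})\,bY^*\ \cup\ \#X\chi(\Delta^*)\,bY^*,\\
L_V&=\{\#\}\cup c^*F, & L_U&=c^*F(Xc\#)^+ .
\end{aligned}$$

Take grammars for them as in Theorem 1, with disjoint sets of useful nonterminals and with start symbols $Z,W,V,U$. Replace each nonterminal $A$, having right hand sides $\gamma_1,\dots,\gamma_d$, by consecutively numbered variables $A=A^{(1)},\dots,A^{(d)}$. Give them the productions $A^{(i)}\to\gamma_i$ and $A^{(i)}\to A^{(i+1)}$ for $i<d$, and $A^{(d)}\to\gamma_d$ taken twice. These variables satisfy (i). Rewriting variables until none remains turns $Z,W,V,U$ into exactly the words of $L_Z,L_W,L_V,L_U$.

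Enumerate $T$ as $t_2,\dots,t_r$. The productions $K\to Ky_jK$ are given by
$$y_1=EaE',\qquad y_j=E\,t_j\#\,B\,E'\quad(2\le j\le r).$$
The productions of plain symbols are
$$\begin{gathered}
B\to K,\qquad X\to BE,\qquad Y\to E'B,\qquad E\to EZE'X,\qquad E'\to YEZE',\\
F\to FWE',\qquad c\to cVX,\qquad D\to DUX .
\end{gathered}$$
For $n\ge1$, put $\sigma_n=Dc^nFB$.

For $w\in T^*$, define $z(w)$ by
$$z(\lambda)=EbE',\qquad z(tw)=E\,t\#\,B\,z(w)\,B\,E' .$$
Equivalently, $z(w)$ results from $E\chi(w)\,bY^{lg(w)}E'$ by replacing each $X$ by $BE$ and each $Y$ by $E'B$.

The idea is that $K$ can write an arbitrary word $w$, with $a$ at the centre of the result. We ask whether the same result, with $b$ in place of $a$, can be obtained by other means. The symbols $E$ and $E'$ always provide such means for a neighbouring $B$. For the last symbol of $\sigma_n$, the prefix $Dc^nF$ provides them unless $w$ records an accepting computation on $1^n$.

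**Lemma 4** *Let $w\in T^*$. In $\Pi$ we have $X\Rightarrow^*Bz(w)X$ and $Y\Rightarrow^*Yz(w)B$. If $n\notin S$, then also $\sigma_n\Rightarrow^*\sigma_nz(w)B$.*

**Proof.** We have $EZE'\Rightarrow^*z(w)$. The first two assertions therefore follow from
$$X\Rightarrow BE\Rightarrow BEZE'X,\qquad Y\Rightarrow E'B\Rightarrow YEZE'B.$$

For the third it suffices to derive $Dc^nFX\chi(w)\,bY^{lg(w)}E'B$. If $w\notin\mathrm{VAL}$, use $F\to FWE'$ and the first part of $L_W$.

Otherwise $w=c^iFu$ with $u\in\Delta^*$ and $i\in S$, so $i\ne n$. The required word is
$$Dc^nFX(c\#X)^i\cdot F\#X\chi(u)\,bY^{lg(w)}E'\cdot B .$$
The middle factor is derived from $F$ by the second part of $L_W$. We derive the first factor from $Dc^n$.

- If $i<n$, turn the $(n-i)$th $c$ into $c\,c^iFX$, and each of the last $i$ symbols $c$ into $c\#X$.
- If $i>n$, turn $D$ into $Dc^nF(Xc\#)^{i-n}X$, and each of the $n$ original symbols $c$ into $c\#X$. ∎

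**Lemma 5** *Let $w=c^nFu\in\mathrm{VAL}$, and let $\tau$ result from $\sigma_nz(w)B$ by replacing every $B$ by $K$. Then $\sigma_n$ does not derive $\tau$ in $\Pi$.*

**Proof.** If $w=w_1\cdots w_\ell$ with $w_i\in T$, then
$$\tau=Dc^nF\,(KEw_1\#)\cdots(KEw_\ell\#)\,KEb\,(E'K)^{\ell+1}.$$
This word has exactly one $b$. Every $E$ precedes it, and every $E'$ follows it. There are exactly two occurrences of $F$, and there is no factor $\#KE'$ or $E\#$. Neither variables nor $a,B,X,Y$ occur. Suppose that a derivation of $\tau$ exists.

*No $E$ or $E'$ is rewritten.* The yield of $Z$ contains $b$, that of $X$ contains $E$, and that of $Y$ contains $E'$. Rewriting $E$ would thus put a $b$ before an $E$. Rewriting $E'$ would put an $E'$ before a $b$.

*No $K$ is rewritten.* Otherwise, choose a rewritten $K$ with no rewritten $K$ below it. Its production leaves either an $a$ or the factor $\#KE'$ in the final word.

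It follows that every $B$, $X$ and $Y$ has yield $K$, $KE$ and $E'K$, respectively. The $B$ of $\sigma_n$ yields the last symbol of $\tau$. The preceding symbol is $E'$, so the $F$ of $\sigma_n$ is rewritten. Each use of $F\to FWE'$ contributes its own $b$, so this production is used only once. Let $y\in L_W$ be the word produced from this $W$. The yield of the $F$ of $\sigma_n$ begins at one of the two occurrences of $F$ in $\tau$.

*Suppose that it begins at the first.* This occurrence is followed by $K$, so $y=X\chi(w')bY^j$ with $w'\notin\mathrm{VAL}$. No $c$ of $y$ is rewritten, since that would create the factor $E\#$. Hence only the symbols $X$ and $Y$ of $y$ are rewritten. Comparison with $\tau$ gives $w'=w$, a contradiction.

*Suppose that it begins at the second.* Then the prefix $Dc^n$ of $\sigma_n$ has yield
$$Dc^nF\,KE\,(c\#KE)^n ,$$
which contains one $F$, with exactly $n$ symbols $c$ to its right. Regard the productions of $c$ and $D$ as insertions after an unchanged symbol. Exactly one word of $c^*F\cup L_U$ is inserted, since each such word contains an $F$. Every other $V$ produces $\#$, and there is no other $U$.

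If the inserted word belongs to $c^*F$, then $D$ is not rewritten, and the word is inserted after one of the $n$ original symbols $c$. At most $n-1$ symbols $c$ then follow $F$. If it belongs to $L_U$, it is inserted before all the original symbols $c$, and it has a further $c$ after its $F$. At least $n+1$ symbols $c$ then follow $F$. Both cases are impossible. ∎

## 5 Equivalence of deterministic $k$-uniform grammars

Let $Q$ be the deterministic set obtained from this $\Pi$ as in Section 3. All its right hand sides have length at least two.

We split each production $x\to v$ of $Q$ into productions of length two. To do so, choose a binary tree with root $x$ and leaf word $v$, and label its other inner nodes with new *auxiliary* symbols. Auxiliary symbols are visible in a pure language, so the shapes of some trees matter. We prescribe the following shapes and choose the others arbitrarily.

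(a) Split $B\to K[1,r+1]$ into $B_{j-1}\to K_jB_j$ for $1\le j\le r$, where $B_0=B$ and $B_r=K_{r+1}$.

(b) The splitting of $X\to BJE$ begins with $X\to BN_X$. The splitting of $Y\to E'JB$ begins with $Y\to N_YB$.

(c) The word $\rho_j$ contains exactly one occurrence of $a$ or $B$, called its *centre*. The splitting of $K_j\to\rho_j$ emits one symbol at a time. It first emits the symbols before the centre, from left to right, and then those after the centre, from right to left. Its last production emits the centre together with its right neighbour. The auxiliary symbols used form the *$j$th chain*, and the last of them is denoted by $C_j$.

Let $P$ consist of all these productions together with
$$b\to ae,\qquad e\to ee,$$
where $e$ is new. The symbol $a$ has no production in $P$. Put
$$P'=P\cup\{a\to ae\},\qquad s_n=\psi(\sigma_n)=DJ(cJ)^nFJB .$$
Both $P$ and $P'$ are deterministic and 2-uniform.

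Every $Q$-derivation can be carried out in $P$. Conversely, a $P$-derivation between words without auxiliary symbols and without $e$ contracts to a $Q$-derivation. Indeed, $e$ never disappears, and every splitting tree that is started must be completed.

Call $a$, $B_0,\dots,B_{r-1}$, $K_1,\dots,K_r$ and the chain symbols *unsafe*. All other symbols are *safe*. Inspection of the construction gives the following fact.

($*$) *The only productions of safe symbols whose right hand sides contain an unsafe symbol are $X\to BN_X$, $Y\to N_YB$ and $b\to ae$. No production of a safe symbol contains $B_r$.*

Put $h(w)=R\varphi(z(w))\Lambda$. By Lemmas 3 and 4, for every $w\in T^*$ we have in $P$
$$X\Rightarrow^*Bh(w)X,\qquad Y\Rightarrow^*Yh(w)B,\qquad s_n\Rightarrow^*s_nh(w)B\quad\text{if }n\notin S. \tag{1}$$

The next lemma controls the effect of the additional production on arbitrary derivations, including those with improper steps or unfinished splitting trees.

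**Lemma 6** *Suppose that $x\Rightarrow_P^*uav$. Then $uaev$ is derivable in $P$*

(i) *from $x$, if $x$ is safe;*

(ii) *from $K_j$ or from some word $K[j,r+1]\,h(w)\,K[1,j]$, if $x=K_j$ with $j\le r$;*

(iii) *from $B$ or from some word $Bh(w)B$, if $x=B$.*

**Proof.** Mark the displayed $a$. We prove the three statements together, by induction on the length of the path from $x$ to the marked leaf.

We repeatedly use one observation. Let $x'$ be a node on this path, and let $\gamma x'\delta$ be obtained from $x$ by rewriting just the proper ancestors of $x'$. Write the yield of $x'$ as $u'av'$, with the marked $a$ displayed. If a word $\xi$ derives $u'aev'$, then $\gamma\xi\delta$ derives $uaev$. In particular, if $\xi=x'$ is possible, then $x$ derives $uaev$. When applying the induction hypothesis, we therefore need to consider only the second alternatives of (ii) and (iii).

(i) If the next node on the path is safe, we are done. Otherwise ($*$) leaves three cases.

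- If $x=b$, then $uav=ae^i$ with $i\ge1$, and $b$ derives $ae^{i+1}$.
- If $x=X$, then $uaev$ is derivable from some $Bh(w)BN_X$. By (1), $X\Rightarrow^*Bh(w)X\Rightarrow Bh(w)BN_X$.
- If $x=Y$, then $uaev$ is derivable from some $N_YBh(w)B$. By (1), $Y\Rightarrow^*Yh(w)B\Rightarrow N_YBh(w)B$.

(ii) Let $x'$ be the symbol of $\rho_j$ at which the path leaves the splitting tree of $K_j$. Define $\gamma,\delta$ as above, so that $K_j\Rightarrow^*\gamma x'\delta$. If $x'$ is safe, we are done. Four cases remain.

*The symbol $x'$ is the centre $a$.* Then $j=1$ and $\gamma a\delta=\rho_1$. The word $\gamma b\delta=K[1,r+1]h(\lambda)K_1$ derives $\gamma ae\delta$, and hence $uaev$.

*The symbol $x'$ is the centre $B$.* Then $\gamma B\delta=\rho_j$. By induction, $uaev$ is derivable from some word
$$\gamma Bh(w)B\delta=K[j,r+1]\,h(t_jw)\,K[1,j].$$

*The symbol $x'$ is $K_l$ in the prefix $K[j,r]$ of $\rho_j$.* By (c), $\gamma=K[j,l-1]$. By induction, $uaev$ is derivable from some word
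$$\gamma\,K[l,r+1]\,h(w)\,K[1,l]\,\delta=K[j,r+1]\,h(w)\,K[1,j-1]\,(\gamma K_l\delta).$$
This word is derived from $K[j,r+1]h(w)K[1,j]$ by expanding its last symbol.

*The symbol $x'$ is $K_l$ in the suffix $K[1,j]$ of $\rho_j$.* By (c), $\delta=K[l+1,j]$. By induction, $uaev$ is derivable from some word
$$\gamma\,K[l,r+1]\,h(w)\,K[1,l]\,\delta=(\gamma K_l\delta)\,K[j+1,r+1]\,h(w)\,K[1,j].$$
This word is derived from $K[j,r+1]h(w)K[1,j]$ by expanding its first symbol.

(iii) The path leaves the splitting tree of $B$ at some $K_j$ with $j\le r$. Here $\gamma=K[1,j-1]$ and $\delta=B_j$. By induction, $uaev$ is derivable from some word $K[1,r+1]\,h(w)\,K[1,j]B_j$, and this word is derivable from $Bh(w)B$. ∎

**Theorem 7** *Let $k\ge2$, and let $S$ be a recursively enumerable set of positive integers. There are deterministic $k$-uniform production sets $P\subset P'$, differing in one production, and words $v_0,v_1,v_2$ such that, for all $n\ge1$,*
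$$L(P,v_0v_1^nv_2)=L(P',v_0v_1^nv_2)\iff n\notin S .$$

**Proof.** First let $k=2$, and take $P$, $P'$ and $s_n$ as above.

Suppose that $n\notin S$, and let $uav\in L(P,s_n)$. Every symbol of $s_n$ is safe except its final $B$. By Lemma 6, $uaev$ is derivable in $P$ from $s_n$ or from some $s_nh(w)B$. By (1), it belongs to $L(P,s_n)$. Thus $L(P,s_n)$ is closed under all productions of $P'$, and the two languages are equal.

Suppose that $n\in S$, and take $\tau$ as in Lemma 5. Let $\tau_a$ be $\tau$ with its $b$ replaced by $a$. The productions of $B$ and $K$ give $\sigma_n\Rightarrow_\Pi^*\tau_a$, so $\psi(\tau_a)\in L(P,s_n)$. Replacing the $a$ of this word by $ae$ gives a word $\omega\in L(P',s_n)$.

Assume that $\omega\in L(P,s_n)$. Since $\omega$ contains only one $e$, its derivation uses $b\to ae$ once and never uses $e\to ee$. Omitting that one step gives a derivation of $\psi(\tau)$, which contracts to a $Q$-derivation. Lemma 3 then gives $\sigma_n\Rightarrow_\Pi^*\tau$, contrary to Lemma 5. Hence the languages differ.

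For $k>2$, take a new symbol $\circ$ without a production. *Pad* the axiom and all right hand sides by inserting $\circ^{k-2}$ between every two consecutive symbols. The padded grammars are deterministic and $k$-uniform, and they generate exactly the padded words of the original languages. ∎

**Corollary 8** *For every $k\ge2$, equivalence and inclusion of deterministic $k$-uniform pure grammars are undecidable, and indeed $\Pi^0_1$-complete. This holds already for two suitable fixed production sets, with a common axiom as the only input.*

**Proof.** Membership is decidable, so inequivalence and non-inclusion are recursively enumerable. For hardness, apply Theorem 7 to a many-one complete recursively enumerable set. Since $P\subset P'$, equality is equivalent to inclusion of the second language in the first. ∎

## 6 Negative results on inference

We begin with the amount of data needed. Here a *learner* is any function, computable or not, from finite samples to descriptions of languages. A sample of $L$ is either a finite subset of $L$, or a finite set of words correctly labelled as members and non-members; the argument covers both conventions. A sample of $L$ is *characteristic* if the learner returns a description of $L$ on every sample of $L$ containing it.

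**Theorem 9** *For every $k\ge2$ there is an alphabet $\Sigma$ with the following property. There are no learner and computable function $f$ such that, for every deterministic $k$-uniform grammar $G=(\Sigma,P,s)$, the language $L(G)$ has a characteristic sample whose words have length at most $f(lg(s))$.*

**Proof.** We combine Theorem 7, for a nonrecursive $S$, with an argument of de la Higuera [13]. Suppose that the learner and $f$ exist. Let $L$ and $L'$ be the two languages with axiom $s=v_0v_1^nv_2$. If they agree on all words of length at most $f(lg(s))$, then the union of their characteristic samples is a sample of both. On this union the learner describes both languages, so $L=L'$. Finitely many membership tests would therefore decide whether $n\in S$. ∎

Conservative inference needs a further construction. We build two grammars such that a learner must commit itself to one of them, although either may turn out to be too general.

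Let $S_1,S_2$ be recursively inseparable. Apply the 2-uniform construction to $S_1$, obtaining productions $P_1$ and axioms $s_n^1$. Apply it to $S_2$ and reverse all right hand sides and axioms, obtaining $P_2$ and $s_n^2$. Rename symbols so that the two alphabets have only $e$ in common, and let $a_1,a_2$ be the two copies of $a$. The additional productions are
$$\pi_1:\ a_1\to a_1e,\qquad \pi_2:\ a_2\to ea_2 .$$

Put $P_0=P_1\cup P_2$. Let $x_1,\dots,x_d$ list the safe symbols of both copies, and let $\S$ be a new symbol without a production. Define
$$\hat s_n=\S\,\S\,s_n^1\,\S\,s_n^2\,\S\,a_1a_2\,\S\,x_1\,\S\cdots\S\,x_d,$$
$$H_{i,n}=L(P_0\cup\{\pi_i\},\hat s_n),\qquad M_n=H_{1,n}\cap H_{2,n}.$$

The symbols $\S$ divide the axiom into compartments that are rewritten independently. For either value of $i$, the compartment $a_1a_2$ generates $a_1e^*a_2$. By Lemma 6(i) and its mirror image, the compartment $x_j$ generates $L(P_0,x_j)$. Theorem 7 now gives
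$$\begin{aligned}
H_{1,n}&=H_{2,n} &&\text{if } n\notin S_1\cup S_2,\\
H_{2,n}&\subsetneq H_{1,n} &&\text{if } n\in S_1,\\
H_{1,n}&\subsetneq H_{2,n} &&\text{if } n\in S_2 .
\end{aligned}\tag{2}$$
In particular, $M_n$ always has a deterministic 2-uniform grammar over our fixed alphabet.

**Lemma 10** *Every deterministic 2-uniform pure grammar $G$ generating $M_n$ has axiom $\hat s_n$, and its productions include $P_0\cup\{\pi_1\}$ or $P_0\cup\{\pi_2\}$.*

**Proof.** The axiom is the unique shortest word of $M_n$, which is $\hat s_n$.

*Step 1: the compartments.* All words of $M_n$ begin with $\S\S$ and contain the same number of symbols $\S$. A production of $\S$, applied at the first position, would have to be $\S\to\S\S$, which changes this number. So $\S$ has no production in $G$, and no usable production creates it. Consequently each compartment generates in $G$ the same language as it contributes to $M_n$.

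The words of length two in the compartment $x_j$ show that $G$ agrees with $P_0$ on every safe symbol, including those without a production. The only word of length three in $a_1e^*a_2$ is $a_1ea_2$. Hence $\pi_i$ is the only possible production of $a_i$ in $G$, and at least one of $\pi_1,\pi_2$ is present.

It remains to treat the other unsafe symbols. We do so for the first copy, in the notation of Section 5; the second copy is symmetric. Put $L=L(P,X)$. Since $X$ is safe, it generates $L$ in $G$ as well.

*Step 2: shortest words.* Let $x$ be one of the $B_j$, one of $K_1,\dots,K_r$, or a chain symbol. We claim that $L$ has a unique shortest word $\mu(x)$ containing $x$, namely
$$\mu(B_j)=K[1,j]B_jN_X,\qquad \mu(K_j)=\mu(B_j),\qquad \mu(N)=K[1,j-1]\,\gamma N\delta\,B_jN_X .$$
In the last formula $N$ belongs to the $j$th chain, and $\gamma N\delta$ is the corresponding stage of the splitting of $K_j\to\rho_j$.

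Indeed, each step adds one symbol. A shortest word is therefore obtained by rewriting just the ancestors of an occurrence of $x$ of least depth below $X$. By ($*$), any path from a safe symbol down to $x$ passes through $B$. A shortest path thus goes directly from $X$ to $B$, and meets no further safe symbol before its end. The productions (a) reach $K_l$ at depth at most $l+1$, whereas any chain reaches $K_l$ at depth at least $l+2$. The shortest path therefore follows (a) and then at most one chain. This proves the claim.

*Step 3: all productions except those of the $C_j$.* Let $x'$ be one of $B_1,\dots,B_r$ or a chain symbol. Consider the last step
$$uxv\Rightarrow u\xi v=\mu(x')$$
of a derivation from $X$ in $G$. The shorter word $uxv$ does not contain $x'$, so $\xi$ does. By Step 1 and ($*$), $x$ is unsafe and is not $a$. Moreover $uxv=\mu(x)$, since otherwise rewriting $x$ in $\mu(x)$ would give a shorter word of $L$ containing $x'$. Observe that if $x$ is $K_l$ or belongs to the $l$th chain, then $v$ ends with $B_lN_X$.

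Take $x'=B_j$. If $x$ were $K_l$ or in the $l$th chain, this observation would give $l=j$, and $B_j$ would already occur in $v$. So $x=B_l$ for some $l$. Comparing lengths gives $l=j-1$, and comparing the words gives $\xi=K_jB_j$. Thus $G$ contains all productions (a).

Now take $x'$ in the $j$th chain. The productions of the $B_l$ are known and do not contain $x'$. By the observation, $x$ is $K_j$ or belongs to the $j$th chain. Comparing lengths shows that $x$ is the immediate predecessor of $x'$ in the splitting. Comparing $\mu(x)$ with $\mu(x')$ shows that $x\to\xi$ is its production in $P$.

*Step 4: the productions of the $C_j$.* We have $lg(\mu(C_j))=j+lg(\rho_j)$. This increases strictly with $j$, because $lg(\rho_1)<lg(\rho_2)=\dots=lg(\rho_r)$. Assume inductively that $G$ agrees with $P$ on $C_1,\dots,C_{j-1}$. Consider a derivation in $G$ from $X$ to the word
$$\omega_j=K[1,j-1]\,\rho_j\,B_jN_X\in L,$$
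whose length is $lg(\mu(C_j))+1$. This word contains no chain symbol. By length, no $C_l$ with $l>j$ occurs earlier in the derivation. If $C_j$ occurs, the last step must be $\mu(C_j)\Rightarrow\omega_j$ and must rewrite $C_j$. Then $G$ has the required production.

Suppose that $C_j$ does not occur. Since $\omega_j$ contains no $e$, the derivation uses only productions of $P$. Complete the splitting trees at $B_j$ and $N_X$. The result contracts to a $Q$-derivation of $\psi(Ky_jKE)$ from $X$ that avoids the production of $K_j$. By Lemma 3, $X\Rightarrow_\Pi^*Ky_jKE$ without the $j$th production of $K$.

This last word contains neither $b$ nor a variable, so no $E$ is rewritten. Hence $B\Rightarrow K\Rightarrow Ky_lK\Rightarrow^*Ky_jK$ for some $l\ne j$. Each production of $K$ creates an $E$, and $Ky_jK$ has only one, so no further $K$ is rewritten. The third symbol of $Ky_lK$ is $a$ or $t_l$, and its yield begins with that same symbol. It therefore equals the third symbol of $Ky_jK$. This gives $l=j$, a contradiction. ∎

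**Theorem 11** *For every $k\ge2$ there is an alphabet $\Sigma$ such that no conservative algorithm whose conjectures are deterministic $k$-uniform pure grammars infers $\mathcal D_\Sigma(k)$ from positive data.*

**Proof.** First let $k=2$, and let $\Sigma$ be the alphabet just constructed. Suppose that such an algorithm exists.

Given $n$, we can enumerate $M_n$, since membership in $H_{1,n}$ and $H_{2,n}$ is decidable. Present this enumeration to the algorithm. Wait for its first conjecture $G$ that has axiom $\hat s_n$ and contains $P_0\cup\{\pi_i\}$ for some $i$. Such a conjecture appears, by Lemma 10. Let $i(n)$ be the least such $i$ for this $G$. Thus $n\mapsto i(n)$ is a total computable function.

We have $L(G)\supseteq H_{i(n),n}\supseteq M_n$. No word of the presentation contradicts $G$, so the algorithm keeps $G$ forever. It follows that $L(G)=M_n$, and hence $H_{i(n),n}=M_n$. By (2), $n\notin S_{i(n)}$. The recursive set $\{n\mid i(n)=2\}$ therefore contains $S_1$ and is disjoint from $S_2$, a contradiction.

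For $k>2$, pad all words and productions as in Theorem 7. It suffices to show that a deterministic $k$-uniform grammar for the padded $M_n$ is itself padded, apart from productions that are never used.

Every word of this language begins with $\S\circ^{k-2}\S$. A production of $\circ$, applied at the second position, would have to create an additional $\S$. So $\circ$ has no production. The other symbols occupy exactly the positions congruent to $1$ modulo $k-1$. Hence each usable right hand side consists of two such symbols with $\circ^{k-2}$ between them. Removing the padding gives a 2-uniform grammar for $M_n$. Lemma 10 applies to it, and the preceding argument goes through unchanged. ∎

The usual way to infer a class of finite thickness is to compute a minimal language containing the sample [1,2]. This method is not available here.

**Corollary 12** *Let $k$ and $\Sigma$ be as in Theorem 11. No algorithm computes, from every nonempty finite subset of a language in $\mathcal D_\Sigma(k)$, a deterministic $k$-uniform grammar over $\Sigma$ whose language is minimal under inclusion among the members of $\mathcal D_\Sigma(k)$ containing that subset.*

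**Proof.** Following Angluin [2], call such an algorithm on the first word, and call it again on all words received whenever the current conjecture is contradicted. This procedure is conservative.

Only finitely many languages of the class contain the first word [15], and a contradicted language is never chosen again. The procedure therefore converges to a language containing the target. By minimality, this language equals the target, contrary to Theorem 11. ∎

## 7 Concluding remarks

Determinism and uniformity do not make equivalence of pure grammars decidable, even when the productions are fixed in advance. For a suitable alphabet $\Sigma$, the class $\mathcal D_\Sigma(k)$ has only finitely many production sets and is inferable from positive data. Nevertheless, it has no computable bound on characteristic samples, and no conservative inference algorithm with conjectures in the class.

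Our alphabets depend on Turing machines and are large. We do not know the least alphabet size for which these results hold. We also leave open whether Theorem 11 remains true when arbitrary deterministic pure grammars are allowed as conjectures.

## References

[1] D. Angluin, Finding patterns common to a set of strings, *J. Comput. Syst. Sci.* **21** (1980), 46–62.

[2] D. Angluin, Inductive inference of formal languages from positive data, *Inform. Contr.* **45** (1980), 117–135.

[3] M. Blattner, The unsolvability of the equality problem for sentential forms of context-free grammars, *J. Comput. Syst. Sci.* **7** (1973), 463–468.

[4] W. Bucher, Two-symbol DOS systems generating regular languages, *Acta Inform.* **20** (1983), 133–142.

[5] K. Culik II and I. Friš, The decidability of the equivalence problem for D0L-systems, *Inform. Contr.* **35** (1977), 20–39.

[6] A. Ehrenfeucht, D. Haussler, and G. Rozenberg, On ambiguity in DOS systems, *RAIRO Inform. Théor.* **18** (1984), 279–295.

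[7] A. Ehrenfeucht, D. Haussler, G. Rozenberg, and P. Zeiger, On DOS languages and DOS mappings, *Semigroup Forum* **29** (1984), 123–148.

[8] A. Ehrenfeucht and G. Rozenberg, On basic properties of DOS systems and languages, *Inform. Contr.* **47** (1980), 137–153.

[9] A. Ehrenfeucht and G. Rozenberg, On the emptiness of the intersection of two DOS languages problem, *Inf. Process. Lett.* **10** (1980), 223–225.

[10] J. Engelfriet, An elementary proof of double Greibach normal form, *Inf. Process. Lett.* **44** (1992), 291–293.

[11] E.M. Gold, Language identification in the limit, *Inform. Contr.* **10** (1967), 447–474.

[12] J. Hartmanis, Context-free languages and Turing machine computations, *Proc. Sympos. Appl. Math.* **19** (1967), 42–51.

[13] C. de la Higuera, Characteristic sets for polynomial grammatical inference, *Machine Learning* **27** (1997), 125–138.

[14] J.E. Hopcroft and J.D. Ullman, *Introduction to Automata Theory, Languages, and Computation* (Addison-Wesley, 1979).

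[15] T. Koshiba, E. Mäkinen, and Y. Takada, Inferring pure context-free languages from positive data, Report A-1997-14, University of Tampere, 1997; journal version in *Acta Cybernet.* **14** (2000), 469–477.

[16] H.A. Maurer, A. Salomaa, and D. Wood, Pure grammars, *Inform. Contr.* **44** (1980), 47–72.

[17] M. Nielsen, On the decidability of some equivalence problems for D0L-systems, *Inform. Contr.* **25** (1974), 166–193.

[18] L. Pitt, Inductive inference, DFAs, and computational complexity, *Lecture Notes in Computer Science* **397** (1989), 18–44.

[19] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, 1967).

[20] D.J. Rosenkrantz, Matrix equations and normal forms for context-free grammars, *J. ACM* **14** (1967), 501–507.

[21] G. Rozenberg, Direct proofs of the undecidability of the equivalence problem for sentential forms of linear context-free grammars and the equivalence problem for 0L systems, *Inf. Process. Lett.* **1** (1972), 233–235.

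[22] A. Salomaa, On sentential forms of context-free grammars, *Acta Inform.* **2** (1973), 40–49.

[23] N. Tanida and T. Yokomori, Inductive inference of monogenic pure context-free languages, *Lecture Notes in Computer Science* **872** (1994), 560–573.
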